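# Extend and Pretend: Sharp Convergence Rates for Weak Supervision with Copied Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a weak supervision (WS) label model can learn from votes that were copied rather than cast. EPOXY extends labeling functions to nearby points in an embedding space. Its analysis counts each newly covered point as a fresh sample, which gives squared error $O(1/n)$ for the source accuracies. We find that the true rates are polynomially slower, even when the labels are perfectly smooth. In $d$ dimensions, every source whose votes are carried a fixed distance by the nearest-neighbor rule, on a fixed share of the overlap, incurs squared error $\Omega(n^{-(d-1)/(d+1)})$. For smooth convex supports we determine the error up to constants, jointly in the sample size, radius, and number of neighbors. For supports with a corner, the nearest-neighbor estimate is inconsistent, and the best rate over all rules for copying votes is $n^{-2/d}$. Even the accuracies that the extended sources actually achieve are estimated slowly: for three fully extended balls the rate is $n^{-d/(d+1)}$. The last two rates gain a logarithm in the plane. Abstaining on points with few neighbors restores the parametric rate.

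## 1 Introduction

Weak supervision learns how reliable its sources are by watching them agree. This works only on points where several sources vote, and hand-written heuristics often overlap on few points.

Chen et al. [1] proposed a fast remedy. Their method, EPOXY, passes each source's votes to nearby points in a pre-trained embedding, and then runs the triplet method [3] on the extended sources. They identify two benefits: more points receive a label, and the accuracies are estimated from a larger overlap. The second benefit enters their Theorem 1 by substituting the extended overlap into a concentration bound for independent samples. The follow-up method LIGER [2] likewise reports that the variance remains $O(1/n)$ after extension.

But an extended vote is a copy of a noisy vote on some other point, its *donor*. A donor that serves a thousand points makes the same mistake on all of them.

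How many independent samples is an extended overlap worth? We show that the answer is geometric. Only points on the outer hull of a support can send their votes far, and a random sample has few such points, whichever subset of it the source selects.

Theoretically, we first reduce the label model's error to the probability that two points share a donor. Next, we bound this probability from below for all labeling functions at once, and compute it for smooth convex supports and convex supports with corners. We then show that extending several sources makes them dependent, by an amount governed by the angle at which their Voronoi cells cross. Finally, we show that the effect persists under cosine distance in high dimensions. Table 1 summarizes the rates.

| Setting | Squared error |
|---|---|
| Copies counted as independent [1, 2] | $O(1/n)$ |
| Any support, distant donors among the $k$ nearest | $\Omega\big(k^{-2/(d+1)}n^{-(d-1)/(d+1)}\big)$ |
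| Smooth convex support, $k$-neighbor rule | $\Theta\big(k^{-2/(d+1)}n^{-(d-1)/(d+1)}\big)$ |
| Convex support with a vertex, $k$-neighbor rule | $\Theta(1/k+n^{-2/d})$ |
| Convex support with a vertex, best copy rule | $\Theta(n^{-2/d})$ |
| Realized accuracies, three balls, $k=1$ | $\Theta(n^{-d/(d+1)})$ |
| Realized accuracies, three boxes, $k=1$ | $\Theta(1)$ |

*Table 1: Rates at a fixed radius, for $d\ge3$ and $1\le k\le n$. The last two rows use full extension.*

## 2 Preliminaries

We describe the sources, the extension, and the estimator.

**Weak sources.** We identify the i.i.d. data points $D=\{X_1,\dots,X_n\}$ with their embeddings, whose law is $\mu$. The labels $Y_l\in\{\pm1\}$ are unobserved. Source $i\in\{1,2,3\}$ votes on an index set $I_i$, where $\lambda_i(X_u)=Y_u\xi_{iu}$. The signs $\xi_{iu}$ are independent of each other and of the embeddings, labels, and index sets. Their mean is $b_i=2a_i-1\in(0,1)$. Thus the sources are conditionally independent, and each has accuracy $a_i$ uniformly on its support, as in [1].

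**Extensions.** An extension of radius $r$ consists of a set $\bar I_i\supseteq I_i$ and, for each $l\in\bar I_i$, a donor $N_i(l)\in I_i$ within distance $r$ of $X_l$. Points of $I_i$ are their own donors. The extended vote is $\bar\lambda_i(X_l)=\lambda_i(X_{N_i(l)})$. Donors may depend on all the embeddings and on outside randomness, but not on the votes.

A *copy rule* extends to every point that has a voting neighbor within distance $r$, as EPOXY does. It is *$k$-local* if fewer than $k$ voting points are strictly closer than the donor. The *$k$-neighbor rule* draws donors independently and uniformly from the $k$ nearest voting points within distance $r$, or from all of them if there are fewer. The experiments of [1] use $k=1$. The case $k=n$ is the empirical version of the rule that proves their Proposition 1.

We take the probabilistic Lipschitzness of [1] to be as favorable as possible: $M_Y(r)=0$, meaning that points within distance $r$ share a label. Then
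$$\bar\lambda_i(X_l)=Y_l\,\xi_{i,N_i(l)}.$$
At any single point, the extended votes are exactly conditionally independent and have exactly their original accuracies.

**Label model.** Let $O_{ij}=\bar I_i\cap\bar I_j$, and let $\hat A_{ij}$ be the average of $\bar\lambda_i\bar\lambda_j$ over $O_{ij}$. The triplet method returns
$$\hat b_1=\sqrt{|\hat A_{12}\hat A_{13}/\hat A_{23}|},$$
and symmetrically $\hat b_2,\hat b_3$. There are two natural targets. One is $b_i$. The other is the *realized accuracy* $b_i^*$, the average of $\bar\lambda_i(X_l)Y_l$ over $\bar I_i$. We study both:
$$\mathcal E=\min\{1,\|\hat b-b\|_\infty^2\},\qquad \mathcal E^*=\min\{1,\|\hat b-b^*\|_\infty^2\}.$$
Both errors equal $1$ when the estimator is undefined.

**Geometry.** Theorems 1–4 use Euclidean distance on $[0,1]^d$, with $d\ge2$ and a density bounded above. Theorems 2–4 also assume that the density is bounded below and that $n$ is sufficiently large. The cube then represents one cluster with a common label. Adding a distant translate with the opposite label gives a class-balanced task. No donor is shared between clusters, so the pair counts in our proofs add, and only constants change.

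The constants $c,C$, and those in $\asymp$, may depend on $d$, the density bounds, the accuracies, and any fixed supports. They never depend on $n$ or $k$.

## 3 Measuring Overlap by Counting Donors

We now identify the quantity that should replace the overlap. For a pair of sources $i\ne j$, let $P_{uv}$ be the fraction of $l\in O_{ij}$ with $N_i(l)=u$ and $N_j(l)=v$. Write $P_{u\cdot}$ and $P_{\cdot v}$ for its marginals, and define
$$\kappa=\max_{i\ne j}\sum_uP_{u\cdot}^2,\qquad \Delta=\max_{i\ne j}\sum_{u,v}(P_{uv}-P_{u\cdot}P_{\cdot v})^2 .$$
We set $\kappa=1$ if an overlap is empty. So $\kappa$ is the largest probability that two random points of an overlap share a donor, and $\kappa\ge1/n$ always. Let $\mathcal G$ denote the embeddings, labels, index sets, and donors.

**Proposition 1.** *In any metric space and for any extension,*
$$\mathbb E[\mathcal E\mid\mathcal G]\asymp\kappa .$$
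*If all three extended sources cover all of $D$, then also*
$$c\,\Delta\le\mathbb E[\mathcal E^*\mid\mathcal G]\le C(\Delta+\kappa^2).$$
*The constants depend only on $b$.*

Without extension, $1/\kappa$ is the size of the smallest overlap, and we recover the usual rate. With extension, $1/\kappa$ is an effective sample size that can be computed without labels. Algorithm 1 keeps it large.

> **Algorithm 1: Extension with a quorum**
>
> **Input:** embeddings, votes, radius $r$, quorum fraction $\beta>0$.
>
> For each source $i$ and each $l\notin I_i$:
> 1. Find the points of $I_i$ within distance $r$ of $X_l$.
> 2. If there are at least $\beta n$, copy the vote of one chosen independently and uniformly at random.
> 3. Otherwise, abstain.

**Proposition 2.** *In any metric space, Algorithm 1 satisfies*
$$\mathbb E[\mathcal E\mid D,I_1,I_2,I_3]\le C\Big(\frac1{\min_{i\ne j}|O_{ij}|}+\frac1{\beta n}\Big).$$
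*For a fixed support and radius, the expected coverage lost to the quorum tends to zero as $n\to\infty$ and then $\beta\to0$.*

## 4 Theoretical Analysis

We now study extension without a quorum. We start with arbitrary labeling functions, then give exact rates for convex supports, and finally turn to realized accuracies and high dimensions. All proofs are in the Appendix.

**Comparison to standard WS.** Our first result makes no assumption on the supports. They may even be chosen after inspecting all the embeddings, as in interactive development.

**Theorem 1.** *Extend $\lambda_1$ by any $k$-local rule. For $t\in(0,1]$, let $\phi$ be the expected fraction of $O_{12}$ whose $\lambda_1$-donor is at distance at least $t$. Then*
$$\mathbb E[\mathcal E]\ \ge\ c\,\frac{\phi^2}{n}\Big(\frac{nt^d}{k}\Big)^{2/(d+1)},$$
*where $c$ depends only on $d$, $b$, and the density bound.*

Suppose a fixed share of the votes travels a fixed distance. Then the rate $1/n$ requires $k$ to be proportional to $n$. If the original sources already overlap on a positive fraction of the data, nearest-neighbor extension makes their accuracy estimates polynomially worse.

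**Comparison across radii and copy rules.** As in the analysis of [1], we next extend a single source. Let $\lambda_2,\lambda_3$ vote everywhere, and let $\lambda_1$ vote on a convex body $S$ whose $r_0$-neighborhood lies in the cube. We call $S$ *smooth* if its boundary is $C^2$.

**Theorem 2.** *Let $S$ be smooth. Uniformly over $k\ge1$ and $0<r\le r_0$, the $k$-neighbor rule satisfies*
$$\mathbb E[\mathcal E]\asymp\frac1n\left(1+r\Big(\frac{nr^d}{k}\Big)^{2/(d+1)}\right).$$

This formula has three consequences:

- At a fixed radius, Theorem 1 is tight in both $n$ and $k$.
- The parametric rate holds exactly when $k\gtrsim nr^{(3d+1)/2}$.
- For $k=1$ this means $r\lesssim n^{-2/(3d+1)}$, a radius at which the gain in coverage vanishes.

A conjunction of threshold rules can have corners. A *vertex* of $S$ is a boundary point whose normal cone has nonempty interior. Put $\psi_2(n)=(\log n)/n$, and $\psi_d(n)=n^{-2/d}$ for $d\ge3$.

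**Theorem 3.** *Let $S$ have a vertex, and fix $r\in(0,r_0]$. The $k$-neighbor rule satisfies*
$$\mathbb E[\mathcal E]\asymp\frac1k+\psi_d(n),$$
*and every copy rule satisfies $\mathbb E[\mathcal E]\ge c\,\psi_d(n)$. The upper bound holds for every convex body. The constants may depend on $r$.*

With $k=1$, a single donor near the vertex labels a constant fraction of the dataset, however large the dataset is. The rule with $k=n$ is rate-optimal but suffers a curse of dimensionality, because points at the edge of the extended support can reach only a few donors. These are the points on which Algorithm 1 abstains.

Taking a weighted majority of the neighbors does not remove this fluctuation. We show in Appendix B.5 that the realized accuracy still has variance $\Omega(n^{-2/d})$.

**Comparison to realized accuracies.** In the single-source setting, $\operatorname{Var}(b_1^*\mid\mathcal G)=(1-b_1^2)\kappa$. So Theorems 2 and 3 also describe how much the quality of the extended source fluctuates. One might hope that the label model follows these fluctuations at the parametric rate. This fails when all three sources are extended.

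**Theorem 4.** *Let the three supports lie in the interior of the cube, and extend each by the nearest-neighbor rule with $r=\sqrt d$. If the supports are balls with distinct centers, then*
$$\mathbb E[\mathcal E^*]\asymp\begin{cases}n^{-2/3}\log n,&d=2,\\ n^{-d/(d+1)},&d\ge3.\end{cases}$$
*If they are axis-parallel boxes, then $\mathbb E[\mathcal E^*]\asymp1$.*

Away from a smooth support, the region served by one donor is a needle of width $w=n^{-1/(d+1)}$. Needles from two sources that cross at angle $\theta$ meet in volume about $w^d/(w+\sin\theta)$. The pair of votes is constant on this crossing, so each crossing acts as one sample. The logarithm comes from the line through two centers, along which the needles are parallel.

**Cosine distance in high dimensions.** The exponent in Theorem 1 approaches the parametric one as $d$ grows. However, practical embeddings have $d\gg\log n$, and in that regime it is enough for the uncovered points to resemble each other.

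**Proposition 3.** *Let $\lambda_1$ vote on $n$ independent uniform points of the unit sphere in $\mathbb R^d$. Let it abstain on $n$ further independent points $\sqrt\rho\,e+\sqrt{1-\rho}\,U$, where $\rho\in(0,1)$, $e$ is a fixed unit vector, and $U$ is a uniform unit vector orthogonal to $e$. Let $\lambda_2,\lambda_3$ vote everywhere, and extend $\lambda_1$ to all points by its cosine nearest neighbor. As $d\to\infty$, the lower and upper limits of $\mathbb E[\mathcal E]$ are both*
$$n^{-(1-\rho)/(1+\rho)+o(1)}.$$

For instance, uncovered points with pairwise cosine similarity $1/2$ leave about $n^{1/3}$ effective samples.

## 5 Related Work

**Weak supervision with embeddings.** EPOXY [1] and LIGER [2] are the closest works. They inherit their sampling bounds from the triplet method [3], whose analysis applies to fixed, conditionally independent sources on independent points. Our results concern the transfer of those bounds to extended sources. They do not dispute the benefit of greater coverage. Zhu et al. [4] note that shared neighbors break independence when estimating label noise, and they restrict their analysis to disjoint neighbor tuples.

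**Matching estimators** also reuse donors. Expressing their variance through squared reuse counts is standard [5], and $1/\kappa$ is a form of Kish's effective sample size [6]. When recipients lie in the donors' support and the densities are regular, the variance is of order $1/n$ [5, 7], with a known limiting constant [8]. Unbounded supports are studied in [9]. We know of no earlier sharp rates for recipients at a positive distance from the donors' support, which is the situation extension is designed for. Algorithm 1 is a version of trimming [10].

**Random geometry** supplies the exponent $(d-1)/(d+1)$, which is classical for vertices of random polytopes [11]. Arias-Castro et al. [12] bound the volume missed by the $\alpha$-convex hull of a sample from a fixed smooth set. This corresponds to the donor count behind the lower bound in Theorem 2 with $k=1$. Our Lemma 1 is uniform over all subsets of the sample, and combines Bronshtein's entropy bound [13] with Clarkson–Shor sampling [14]. Calka et al. [15] study the shape of an elongated Voronoi cell in an empty half-plane, whereas Theorem 4 concerns the overlay of two diagrams. Proposition 3 is an instance of hubness [16]. Its Gaussian collision exponent is known from locality-sensitive hashing [17], and only the application is ours.

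## 6 Conclusion

We determine how quickly the triplet label model converges after its sources are extended. The relevant sample size is set by how often donors are shared. Nearest-neighbor extension makes it polynomially smaller than the overlap, or even bounded, and a quorum repairs it. Our analysis assumes that source errors are independent given the embeddings, and the constants in our theorems depend on the dimension. We have not run experiments. Measuring $\kappa$ on real pipelines, which requires no labels, is a natural next step.

# Appendix

Section A collects notation, and Section B contains the proofs.

## A Glossary

| Symbol | Used for |
|---|---|
| $b_i,\ b_i^*,\ \hat b_i$ | Nominal, realized, and estimated accuracy, on the scale $[-1,1]$ |
| $\kappa,\ \Delta$ | Donor collision probability, and dependence between two sources' donors |
| $L_u$ | Number of points whose donor is $u$, including $u$ |
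| $T$ | Number of ordered pairs of distinct non-voting points that share a donor |
| $\pi x,\ t(x),\ \nu(x)$ | Projection of $x$ onto $S$, distance from $x$ to $S$, and $(x-\pi x)/t(x)$ |
| $s_x(z)$ | Excess distance from $x$ to $z\in S$, defined in (3) |

## B Proofs

### B.1 Propositions 1 and 2 Proofs

**Proposition 1.** Condition on $\mathcal G$. If an overlap is empty then $\mathcal E=\kappa=1$, so assume none is. Put $\eta_{iu}=\xi_{iu}-b_i$.

We use hypercontractivity [18, Chapter 10]: every multilinear polynomial $W$ of degree at most two in the $\eta_{iu}$ satisfies $\mathbb EW^4\le C(\mathbb EW^2)^2$, with $C$ depending only on $b$. If also $\mathbb EW=0$, Hölder's inequality gives
$$\mathbb EW_+=\tfrac12\mathbb E|W|\ge c\,(\mathbb EW^2)^{1/2}.\tag{1}$$

Let $W_{ij}=\hat A_{ij}-b_ib_j$. Then
$$W_{ij}=b_j\sum_uP_{u\cdot}\eta_{iu}+b_i\sum_vP_{\cdot v}\eta_{jv}+\sum_{u,v}P_{uv}\eta_{iu}\eta_{jv}.$$
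The monomials are orthogonal and $\sum P_{uv}^2\le\sum P_{u\cdot}^2$. Hence $\max_{i\ne j}\mathbb EW_{ij}^2\asymp\kappa$.

The triplet map is Lipschitz near $(b_ib_j)_{i<j}$ and sends this point to $b$. Since $\mathcal E\le1$, we get $\mathcal E\le C\max W_{ij}^2$, which proves the upper bound.

For the lower bound, note that $\hat b_i\hat b_j=|\hat A_{ij}|$. If $\mathcal E<1$, then $\hat b_i\le2$ and
$$W_{ij}\le\hat b_i\hat b_j-b_ib_j\le3\sqrt{\mathcal E}.$$
If $\mathcal E=1$, then $W_{ij}\le3\sqrt{\mathcal E}$ is trivial. By (1), $\mathbb E\sqrt{\mathcal E}\ge c\sqrt\kappa$, and so $\mathbb E\mathcal E\ge c\kappa$.

Under full coverage, $b_i^*=\sum_uP_{u\cdot}\xi_{iu}$. The matrix $P_{uv}-P_{u\cdot}P_{\cdot v}$ has zero row and column sums, so
$$W_{ij}^*:=\hat A_{ij}-b_i^*b_j^*=\sum_{u,v}(P_{uv}-P_{u\cdot}P_{\cdot v})\,\eta_{iu}\eta_{jv}.$$
Thus $\max\mathbb E(W_{ij}^*)^2\asymp\Delta$, and the lower bound follows as before. When $b_i^*\ge b_i/2$ for all $i$, the Lipschitz argument gives $\mathcal E^*\le C\max(W_{ij}^*)^2$. The remaining event has probability at most $C\sum_i\mathbb E(b_i^*-b_i)^4\le C\kappa^2$. ∎

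**Proposition 2.** Two distinct points can share a donor only if at least one of them draws its donor at random. That draw has at least $\beta n$ options. Hence
$$\mathbb E\sum_uP_{u\cdot}^2\le \frac1{|O_{ij}|}+\frac1{\beta n},$$
and Proposition 1 applies.

For a support $S$, put $p_x=\mu(S\cap B(x,r))$. By the law of large numbers and dominated convergence, the expected lost coverage has upper limit at most $\mu\{x:0<p_x\le\beta\}$. This tends to zero with $\beta$. ∎

### B.2 Theorem 1 Proof

Call a point $p$ of a finite set $F$ *$(t,k)$-exposed* if it lies on the boundary of an open ball of radius $t$ that contains fewer than $k$ points of $F$.

**Lemma 1.** *Let $Q$ be a fixed set of diameter at most $t/4$. Let $K_Q$ be the maximum, over all $F\subseteq D$, of the number of $(t,k)$-exposed points of $F$ in $Q$. Then*
$$\mathbb EK_Q\le Ck\,(1+nt^d/k)^{(d-1)/(d+1)}.$$

*Proof.* We reduce to $k=1$, place the exposed points on a few surfaces, and bound the number of sample points on any such surface.

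*Reduction.* Form $D'$ by keeping each data point independently with probability $1/(2k)$. A $(t,k)$-exposed point of $F$ becomes a $(t,1)$-exposed point of $F\cap D'$ with probability at least
$$\frac1{2k}\Big(1-\frac1{2k}\Big)^{k-1}\ge\frac1{4k}.$$
So $\mathbb EK_Q\le4k\,\mathbb EK'$, where $K'$ is the corresponding maximum for $(t,1)$-exposed points and subsets of $D'$.

Move the origin into $Q$ and rescale so that the balls have radius $1$. Put $m=1+nt^d/k$. The number of points of $D'$ in a set of rescaled volume $V$ is binomial with mean at most $CmV$.

*Surfaces.* Fix $F\subseteq D'$. Each exposed point $p$ has a unit vector $\nu_p$ such that
$$\langle z-p,\nu_p\rangle\le\tfrac12|z-p|^2\qquad\text{for all }z\in F.$$
Split the exposed points in $Q$ into at most $C$ classes, so that each class has a vector $e$ from a fixed net of the unit sphere with $|\nu_p-e|\le1/8$. Write $z=(z',z_d)$, where $z_d=\langle z,e\rangle$.

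Let $p,z$ be in one class. Since $|z-p|\le1/4$, we have $z_d-p_d\le|z-p|/4$. The same holds with $p$ and $z$ exchanged, so $|z-p|^2\le\frac{16}{15}|z'-p'|^2$. Using $\nu_{p,d}\ge7/8$, we get
$$z_d-p_d\le-\langle z'-p',\nu_p'\rangle/\nu_{p,d}+|z'-p'|^2.$$
Equivalently,
$$z_d-|z'|^2\le\ell_p(z'):=p_d-|p'|^2-\langle z'-p',\,2p'+\nu_p'/\nu_{p,d}\rangle,$$
with equality at $z=p$. Each $\ell_p$ is affine with slope at most $1/2+1/7$. So the class lies on the surface $z_d=|z'|^2+f(z')$, where $f=\min_p\ell_p$ is concave, $1$-Lipschitz, and bounded by $C$ on $[-1,1]^{d-1}$.

*Counting.* By Bronshtein's theorem [13], for $0<\epsilon\le1$ this class of functions has a sup-norm $\epsilon$-net of size at most $\exp(C\epsilon^{-(d-1)/2})$. Every class of exposed points therefore lies in one of $J\le\exp(C\epsilon^{-(d-1)/2})$ fixed bands, each of volume $2^d\epsilon$.

A binomial variable $Z$ satisfies $\mathbb Ee^Z\le e^{2\mathbb EZ}$. By Jensen's inequality, the largest band count has mean at most $\log J+Cm\epsilon$. Taking $\epsilon=m^{-2/(d+1)}$ finishes the proof. ∎

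To prove Theorem 1, let $\Phi$ be the fraction of $O_{12}$ whose $\lambda_1$-donor is at distance at least $t$, with $\Phi=0$ if $O_{12}$ is empty. Let $K$ be the number of distinct donors of these points. Cauchy–Schwarz gives $\Phi\le\sqrt{K\kappa}$, and a second application gives
$$\mathbb E\kappa\ge(\mathbb E\Phi)^2/\mathbb EK.\tag{2}$$

Suppose $p$ is the donor of $x$ and $|x-p|\ge t$. The open ball of radius $|x-p|$ around $x$ contains fewer than $k$ voting points. It also contains a ball of radius $t$ with $p$ on its boundary. So $p$ is $(t,k)$-exposed among the voting points.

If $nt^d\ge k$, we cover the cube by $Ct^{-d}$ sets $Q$ and obtain
$$\mathbb EK\le Cn\,(nt^d/k)^{-2/(d+1)}.$$
The theorem follows from (2) and Proposition 1. If $nt^d<k$, it follows from $\kappa\ge1/n$. ∎

The slowdown also holds for absolute error, the form used in [1]. Hölder's inequality applied to $\Phi\le\Phi^{2/3}\le(K\kappa)^{1/3}$ gives
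$$\mathbb E\sqrt{\mathcal E}\ge c\,\mathbb E\sqrt\kappa\ge c\,\phi^{3/2}/\sqrt{\mathbb EK}.$$

### B.3 Controlling donors outside a convex support

Let $S$ be a convex body in the interior of the cube, and let $x\notin S$ be a point of the cube. For $z\in S$, define $s_x(z)\ge0$ by
$$s_x(z)^2=|x-z|^2-t(x)^2=|z-\pi x|^2+2t(x)\langle\pi x-z,\nu(x)\rangle.\tag{3}$$
The inner product is nonnegative by convexity, so $|z-\pi x|\le s_x(z)\le\sqrt d$.

Shrinking $S$ toward a point $z\in S$ shows that
$$\mu(S\cap B(z,h))\ge ch^d\qquad(0<h\le\sqrt d).\tag{4}$$
By Steiner's formula, $t(X)$ has a density on $(0,\infty)$ that is bounded above, and bounded below on $(0,r_0)$.

**Lemma 2.** *Let $S$ be smooth and $0<t(x)\le r\le\sqrt d$.*

*(a) For $0<s\le\sqrt d$, we have $\mu\{z\in S:s_x(z)\le s\}\ge cs^d\min\{1,s/r\}$.*

*(b) For $s>0$ and an interval $J$, the points $x'\notin S$ of the cube with $|\pi x'-\pi x|\le s$ and $t(x')\in J$ have mass at most $Cs^{d-1}|J|$. They lie within $Cs$ of the line $x+\mathbb R\nu(x)$.*

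*(c) Suppose $nr^d\ge k$, and put $w=(kr/n)^{1/(d+1)}$. Condition on the positions of at most four data points, all outside $S$. For $y\ge0$, the probability that one of the $k$ nearest voting points $z$ of $x$ has $s_x(z)\ge yw$ is at most $Ce^{-cy}$.*

*Proof.* (a) Since $\partial S$ is $C^2$, a ball of some fixed radius $R$ is internally tangent to $S$ at $\pi x$. This ball contains $z=\pi x+\zeta-h\nu(x)$ whenever $\zeta\perp\nu(x)$ and $|\zeta|^2/R\le h\le R$. Take
$$|\zeta|\le\delta s,\qquad 0\le h-|\zeta|^2/R\le\delta s\min\{1,s/r\}.$$
For a small constant $\delta$, these points satisfy $h\le R$ and $s_x(z)^2=|\zeta|^2+h^2+2t(x)h\le s^2$. They have the claimed mass.

(b) Write $x'=\pi x'+t(x')\nu(x')$. The outer normal is Lipschitz on $\partial S$. This gives the second claim and bounds the Jacobian of these coordinates. The first claim follows because $\partial S\cap B(\pi x,s)$ has area at most $Cs^{d-1}$.

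(c) We may assume $y\ge1$ and $yw\le\sqrt d$. The event requires fewer than $k$ data points in $\{z\in S:s_x(z)<yw\}$. Since $w\le r$, part (a) shows that this binomial count has mean at least $cy^dk$. A Chernoff bound finishes the proof. ∎

Suppose the $k$ nearest voting points of $x$ and of $x'$ have a point $z$ in common. Then $s_x(z)$ or $s_{x'}(z)$ is at least $|\pi x-\pi x'|/2$. In the setting of (c), this has probability at most $Cg(x,x')$, where
$$g(x,x')=e^{-c|\pi x-\pi x'|/w},\qquad \int_{0<t(x')\le r}g(x,x')\,d\mu(x')\le Crw^{d-1}.\tag{5}$$
The integral bound follows from (b), and it also holds for $\sqrt g$.

### B.4 Theorem 2 Proof

In the single-source setting, $\kappa=\sum_uL_u^2/|\bar I_1|^2$. Moreover, $|\bar I_1|\ge cn$ except with probability $e^{-cn}$, and $T\le\sum_uL_u^2\le T+4n$. Proposition 1 gives
$$\mathbb E\mathcal E\asymp\frac1n+\frac{\mathbb ET}{n^2}.\tag{6}$$

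**Upper bound.** Call a newly covered point *rich* if it has at least $k$ voting neighbors within distance $r$, and *poor* otherwise. Let $T_{\rm rich}$ and $T_{\rm poor}$ count the pairs in $T$ whose members are both rich or both poor. Splitting each donor's recipients by type gives
$$T\le2(T_{\rm rich}+T_{\rm poor}+n).$$

Given the embeddings, two rich points share a donor with probability at most $1/k$, and only if their candidate sets meet. If $nr^d\ge k$, then (5) gives
$$\frac{\mathbb ET_{\rm rich}}{n^2}\le\frac{Cr^2w^{d-1}}k=\frac{Cr}n\Big(\frac{nr^d}k\Big)^{2/(d+1)}.$$
If $nr^d<k$, we use that the two points must be within $2r$ of each other. This gives the bound $Cr^d/k\le C/n$.

For poor pairs, condition on two data points $x,x'\notin S$. Put $h=r-t(x)$ and $h'=r-t(x')$, and assume by symmetry that $0<h'\le h$. The number $Z$ of voting neighbors of $x$ is binomial with parameters $n-2$ and $p_x=\mu(S\cap B(x,r))$. A poor point draws from all its neighbors, so the probability that both points are poor and share a donor is at most
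$$\mathbb E\frac{\mathbf 1\{Z>0\}}Z\le\mathbb E\frac2{Z+1}\le\frac2{(n-1)p_x}.\tag{7}$$

Let $s^2=r^2-t(x)^2$, so that $rh\le s^2\le r^2$. Lemma 2(a) gives $p_x\ge cs^{d+1}/r$. Sharing a donor forces $|\pi x-\pi x'|\le2s$, so by Lemma 2(b) the possible $x'$ have mass at most $Cs^{d-1}h$. The product of this mass and (7) is at most $Crh/(ns^2)\le C/n$. Integrating over $x$ gives $\mathbb ET_{\rm poor}/n^2\le C/n$.

**Lower bound.** Since $\kappa\ge1/n$, we may assume $nr^d\ge k$. We apply (2) with $t=r/4$.

The points with $r/4\le t(x)\le r/2$ have mass at least $cr$. Such a point is covered whenever $S\cap B(\pi x,r/2)$ contains a data point. By (4) and $nr^d\ge1$, this has probability at least $c$. So $\mathbb E\Phi\ge cr$.

Every donor counted by $K$ lies within $r$ of $\partial S$. This region is covered by $Cr^{1-d}$ sets of diameter $r/16$. Lemma 1 gives
$$\mathbb EK\le Cnr\,(nr^d/k)^{-2/(d+1)},$$
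and (2) finishes the proof. ∎

### B.5 Theorem 3 Proof

**Upper bound.** Equations (6) and (7) hold for every convex body. Rich pairs contribute at most $1/k$. For poor pairs, (4) gives $p_x\ge ch^d$, and the points with $h'\le h$ have mass at most $Ch$. So poor pairs contribute at most
$$C\int_0^rh\min\Big\{1,\frac1{nh^d}\Big\}\,dh\le C\psi_d(n).$$

**Geometry of a vertex.** Let $z_0$ be a vertex. There are a nonempty open set $\mathcal U$ of unit vectors and a constant $\gamma\in(0,1]$ such that $\langle z_0-z,\nu\rangle\ge\gamma|z-z_0|$ for all $z\in S$ and $\nu\in\mathcal U$. For $x=z_0+t\nu$ with $t>0$, this gives
$$t+\gamma|z-z_0|\le|x-z|\le t+|z-z_0|.\tag{8}$$

**The term $1/k$.** Put $h=C_1(k/n)^{1/d}$ for a large constant $C_1$. If $h>r/2$, then $k\ge cn$, and $\kappa\ge1/n$ suffices. Otherwise, (4) and the Chernoff and Markov inequalities show that the following all hold with probability at least $0.9$:

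- $B(z_0,h)$ contains at least $k$ voting points.
- $B(z_0,h/\gamma)$ contains at most $Ck$ data points.
- The cone $\{z_0+t\nu:\nu\in\mathcal U,\ 0<t\le r/2\}$ contains at least $cn$ data points.

By (8), every point of this cone is then covered and has its donor in $B(z_0,h/\gamma)$. So $cn$ points use at most $Ck$ donors, and $\kappa\ge c/k$.

**The term $\psi_d(n)$, for any copy rule.** Let $h$ range over the powers of two in $[n^{-1/d},r/2]$, and put
$$V_h=\{z_0+t\nu:\nu\in\mathcal U,\ r-h\le t\le r-h/2\}.$$
This set has mass at least $ch$. Its points are covered whenever $S\cap B(z_0,h/2)$ contains a data point, which has probability at least $c$. By (8), their donors must lie in $B(z_0,h/\gamma)$.

Define
$$f(z)=\sum_hh^{1-d}\,\mathbf 1\{|z-z_0|\le h/\gamma\},\qquad\Sigma=\sum_hh^{2-d}.$$
The previous paragraph gives $\mathbb E\sum_u(L_u/n)f(X_u)\ge c\Sigma$. The sum defining $f(z)$ is at most twice its largest term, so
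$$\mathbb E\sum_uf(X_u)^2\le Cn\sum_hh^{2-2d}h^d=Cn\Sigma.$$
By Cauchy–Schwarz,
$$\mathbb E\kappa\ge\mathbb E\sum_u(L_u/n)^2\ge c\Sigma/n\asymp\psi_d(n).\qquad∎$$

**Weighted majorities.** Suppose each extended vote is instead the sign of a convex combination of its neighbors' votes. The weights are chosen without seeing the votes, and ties are broken by a fair coin.

Take $h=n^{-1/d}$. With probability at least $c$, the set $S\cap B(z_0,h/\gamma)$ contains exactly one data point $X_u$, and that point is within $h/2$ of $z_0$. With probability tending to one, $V_h$ contains at least $cnh$ data points. When both events hold, each of these points has $X_u$ as its only voting neighbor.

The probability that any other extended vote is correct is nondecreasing in $\xi_{1u}$. So changing $\xi_{1u}$ from $-1$ to $1$ raises the conditional mean of $b_1^*$ by at least $ch$. Hence $\operatorname{Var}(b_1^*)\ge cn^{-2/d}$.

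### B.6 Theorem 4 Proof

All three supports contain data except with probability $e^{-cn}$, which is negligible below. Let $\kappa_2=\max_{i\ne j}\sum_{u,v}P_{uv}^2$. Since $\sum_{u,v}(P_{u\cdot}P_{\cdot v})^2\le\kappa^2$, we have
$$\tfrac12\kappa_2-\kappa^2\le\Delta\le2\kappa_2+2\kappa^2.\tag{9}$$

Steps 1–3 hold for any smooth convex supports. We use Lemma 2 with $k=1$ and $r=\sqrt d$, so that $w\asymp n^{-1/(d+1)}$. Subscripts on $\pi$ and $\nu$ indicate the source. For $x\notin S_1\cup S_2$, let $\theta(x)$ be the angle between $\nu_1(x)$ and $\nu_2(x)$.

**Step 1: the second moment of $\kappa$.** Fix a source and two pairs of non-voting points, and condition on their positions. The probability that both pairs share donors is at most the geometric mean of their two bounds $Cg$. We sum over pairs of pairs with zero, one, or two indices in common. Using (5) for $\sqrt g$, we obtain
$$\mathbb ET^2\le C\big(n^4w^{2(d-1)}+n^2w^{d-1}\big).$$
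Since $\sum_u L_u^2\le T+4n$ and $1/n\le Cw^{d-1}$, it follows that
$$\mathbb E\kappa^2\le Cw^{2(d-1)}.\tag{10}$$

**Step 2: an upper bound on crossings.** Consider sources 1 and 2. The quantity $n^2\sum P_{uv}^2$ counts ordered pairs of points that share both donors. There are $n$ diagonal pairs. If one member of a pair lies in $S_1\cup S_2$, it must be a donor of the other, so there are at most $4n$ such pairs.

For the remaining pairs $x,x'$, the probability of sharing both donors is at most
$$C\exp\big(-c\max_{i=1,2}|\pi_ix-\pi_ix'|/w\big).$$
By Lemma 2(b), the points $x'$ for which this maximum is at most $s$ lie in two tubes of radius $Cs$ whose axes meet at $x$ at angle $\theta(x)$. Inside the cube, their intersection has volume at most $Cs^{d-1}\min\{1,s/\sin\theta(x)\}$. Summing over $s=w,2w,3w,\dots$ gives
$$\mathbb E\sum_{u,v}P_{uv}^2\le\frac5n+C\int_{[0,1]^d\setminus(S_1\cup S_2)}\frac{w^d\,dx}{w+\sin\theta(x)}.\tag{11}$$

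**Step 3: a lower bound on crossings.** Fix a small $t_0>0$. Let $\Omega$ be the set of points of the cube at distance at least $t_0$ from $S_1$, $S_2$, and the boundary of the cube.

*Claim.* There is $\delta>0$ with the following property, for either source. Condition on two data points $x\in\Omega$ and $x'=x+\tau\nu(x)+\zeta$, where $|\tau|\le\delta$ and $|\zeta|\le2\delta w$. Then they share a donor with probability at least $3/4$.

For small $\delta$, the point $x'$ lies in the cube and outside both supports. We first show that the donor of $x$ is nearest by a margin.

The set $\{z\in S:s_x(z)=s\}$ is part of a sphere of radius $\sqrt{t(x)^2+s^2}$ and lies in $B(\pi x,s)$. So its area is at most $Cs^{d-1}$. The radius has derivative at most $s/t_0$ in $s$. Hence, on the event $X\in S$, the variable $s_x(X)$ has density at most $Cs^d$.

Let $s_1$ be the smallest value of $s_x$ among the voting points. By Lemma 2(c), there is a constant $H$ such that $s_1\le Hw$ with probability at least $7/8$. For $0<\epsilon\le1$, the probability that some voting point has value at most $Hw$ and another has value within $\epsilon w$ of it is at most
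$$Cn^2(Hw)^{d+1}\big((H+1)w\big)^d\epsilon w\le C(H+1)^{2d+1}\epsilon.$$
Choose $\epsilon$ so that this is at most $1/8$. Then, with probability at least $3/4$, we have $s_1\le Hw$ and every other voting point has value $s\ge s_1+\epsilon w$. For each such point,
$$s^2-s_1^2\ge s(s-s_1)\ge\frac{\epsilon}{H+2}\,s(s+w).\tag{12}$$

The donor of $x'$ minimizes
$$|x'-z|^2-|x'-\pi x|^2=s_x(z)^2+2\tau\langle\pi x-z,\nu(x)\rangle+2\langle\pi x-z,\zeta\rangle.$$
By (3), the last two terms are together at most $(\delta/t_0)s^2+4\delta ws$ in absolute value, where $s=s_x(z)$. This bound increases with $s$. For small $\delta$, twice this bound is less than the margin in (12). So the minimizer is unchanged, which proves the claim.

Now take $x'=x+\tau\nu_1(x)+\zeta$ with
$$\zeta\perp\nu_1(x),\qquad|\zeta|\le\delta w,\qquad|\tau|\le\frac{\delta w}{w+\sin\theta(x)}.$$
The component of $\tau\nu_1(x)$ orthogonal to $\nu_2(x)$ has length at most $\delta w$. So the claim applies to both sources, and $x,x'$ share both donors with probability at least $1/2$. Integrating over $x'$ and $x$ gives
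$$\mathbb E\sum_{u,v}P_{uv}^2\ge c\int_\Omega\frac{w^d\,dx}{w+\sin\theta(x)}.\tag{13}$$

**Step 4: balls.** Let $o_1\ne o_2$ be the centers, and let $\ell$ be the line through them. Outside both balls,
$$\sin\theta(x)=\frac{|o_1-o_2|\operatorname{dist}(x,\ell)}{|x-o_1|\,|x-o_2|}\asymp\operatorname{dist}(x,\ell).$$
For small $t_0$, the set $\Omega$ contains a ball centered on $\ell$, near a point where $\ell$ leaves the cube. The integrals in (11) and (13) are therefore both of order
$$w^d\int_0^1\frac{y^{d-2}\,dy}{w+y}\asymp\begin{cases}w^2\log n,&d=2,\\ w^d,&d\ge3.\end{cases}$$
The same holds for the other two pairs of sources, so this is the order of $\mathbb E\kappa_2$. By (10), $\mathbb E\kappa^2=o(\mathbb E\kappa_2)$ in both cases. Proposition 1 and (9) give the stated rates.

**Step 5: boxes.** Relabel the sources so that $S_1$ reaches at least as far as $S_2$ in the first coordinate. Let $z_1$ be the coordinatewise largest corner of $S_1$, and let $z_2$ be the coordinatewise smallest corner of $S_2$. The sets $\pi_1^{-1}(z_1)=\{x\ge z_1\}$ and $\pi_2^{-1}(z_2)=\{x\le z_2\}$ are then disjoint.

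Apply the argument for the term $1/k$ in B.5 to both corners, with $k=1$ and with the cones truncated to lie in the cube. With probability at least $0.8$, there are donors $u,v$ within $Cn^{-1/d}$ of $z_1,z_2$ such that $P_{u\cdot}\ge c$ and $P_{\cdot v}\ge c$.

By (3) and (4), the $i$-th donor of a fixed point $x$ converges in probability to $\pi_ix$. No point has both $\pi_1x=z_1$ and $\pi_2x=z_2$. By dominated convergence, the expected fraction of points whose two donors are within $Cn^{-1/d}$ of $z_1$ and $z_2$ tends to zero. This fraction bounds $P_{uv}$.

Hence $\Delta\ge(P_{uv}-P_{u\cdot}P_{\cdot v})^2\ge c$ with probability at least $0.7$, for large $n$. Proposition 1 finishes the proof. ∎

### B.7 Proposition 3 Proof

Equation (6) holds here with constants independent of $d$. So $\mathbb E\mathcal E\asymp1/n+q_{n,d}$, where $q_{n,d}$ is the probability that two uncovered points $x,x'$ share a donor.

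As $d\to\infty$, we have $\langle x,x'\rangle\to\rho$ in probability. The score pairs $\sqrt d\,(\langle x,X_u\rangle,\langle x',X_u\rangle)$ therefore converge jointly to independent standard Gaussian pairs $(G_u,G_u')$ with correlation $\rho$. Ties have probability zero, so
$$q_{n,d}\to q_n=\Pr\big(\arg\max_uG_u=\arg\max_uG_u'\big).$$

Gaussian hypercontractivity [18, Chapter 11] gives $\Pr(G\in V,\,G'\in V)\le\Pr(G\in V)^{2/(1+\rho)}$ for every measurable $V\subseteq\mathbb R^n$. Applying this to the $n$ regions on which the argmax is constant gives $q_n\le n^{1-2/(1+\rho)}$.

For the lower bound, choose $\tau$ with $\Pr(G_1>\tau)=1/(4n)$, so that $\tau^2\le2\log(4n)$. With probability at least $1/2$, all scores other than the first pair are below $\tau$. Integrating the bivariate density over $[\tau,\tau+1]^2$ gives
$$q_n\ge\frac n2\Pr(G_1>\tau,\ G_1'>\tau)\ge n\,e^{-\tau^2/(1+\rho)-O(\tau+1)}\ge n^{1-2/(1+\rho)-o(1)}.\qquad∎$$
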